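# Last Visits Make Better Models than First Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse model with room for $n$ samples per state can keep the first $n$, which are independent, or the last $n$, as the last-visit model of best-match learning does for $n=1$. We show that in policy evaluation this choice can change the required model size exponentially, even in a stationary environment. Consider episodic tasks with $N$ states and a final reward in $[0,1]$, in which no state is visited more than $g$ times per episode in expectation. Planning with the last visits gives exactly unbiased values in steady state, for every $n$. Its worst-case error is of order $\sqrt{g\log N/n}$, whatever the episode length. Planning with the first visits incurs an additional error of order $g\sqrt N/n$. We prove matching upper and lower bounds in both cases. For discounted tasks with restarts, the last-visit bound replaces the horizon $1/(1-\gamma)$ in existing guarantees by $g$, which never needs to be larger and can be constant.

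**Keywords:** reinforcement learning, policy evaluation, sparse models, last-visit model, random spanning trees

## 1. Introduction

Model-based reinforcement learning estimates the dynamics of an environment and computes values from the estimate. When a full model does not fit in memory, the agent can plan with a few samples per state instead (Kearns and Singh, 1999).

The theory of such models assumes independent samples. With $N$ states and discount factor $\gamma$, an error of at most $\varepsilon/(1-\gamma)$ is guaranteed by about $\log N/((1-\gamma)\varepsilon^2)$ samples per state (Azar et al., 2013; Li et al., 2024). The horizon factor is unavoidable in the worst case, where the sample complexity is now known up to constants (Zurek and Chen, 2026). The instance-dependent bounds of Pananjady and Wainwright (2021) and Li et al. (2024) also require at least about $1/(1-\gamma)$ samples per state.

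Van Seijen et al. (2011) base best-match learning on a different object, the *last-visit model* (LVM), which holds the most recent sample of each state. They mention the extension to $n$ samples, but expect it to need a large $n$ and turn to a model built from the first successors encountered. This raises a question that, to our knowledge, has not been asked: does it matter which $n$ visits a model remembers?

One might expect not, since every visit draws from the same distribution. We show that it can make the difference between $\log N$ and $\sqrt N$ samples per state. In a task with cycles, planning with independent samples creates a small drift that accumulates over an episode. Last visits are dependent, because they always form a spanning tree, and this dependence cancels the drift exactly.

The tree itself is classical (Anantharam and Tsoucas, 1989; Broder, 1989; Aldous, 1990), and our unbiasedness result has two close precedents. Grünewälder and Obermayer (2011), extending Singh and Sutton (1996), show that the *full* model is unbiased in certain undiscounted tasks. Dereziński et al. (2019) remove the bias of least squares by adding a determinant-weighted sample to an independent one. Our main contribution is the pair of tight error bounds and the separation between them.

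Section 2 fixes notation. Section 3 derives the distribution of the last $n$ visits and proves unbiasedness. Section 4 bounds the error of the resulting values, and Section 5 determines the error for the first $n$ visits. Sections 6 to 8 discuss the results, list open problems and conclude.

## 2. Background

We study the evaluation of a fixed policy, so actions are left implicit. Let $\mathcal S$ be a set of $N\ge2$ nonterminal states and $\bot$ the terminal state. A visit of $x$ yields a *sample* $(r,x')\in[0,1]\times(\mathcal S\cup\{\bot\})$ from a finitely supported distribution $p_x$. Samples may carry extra labels that do not affect the dynamics. We call $p=(p_x)$ a *task*. Except in Section 4.2, there is no discounting and $r=0$ unless $x'=\bot$.

Let $P$ be the transition matrix on $\mathcal S$ and $R$ the vector of expected rewards. The value function is $V_p=\sum_{t\ge0}P^tR\in[0,1]^{\mathcal S}$. We write $V$ for the values of the true task and $\|\cdot\|$ for the maximum norm.

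The true task terminates from every state. Its episodes are independent and start from a distribution under which every state can be reached. The expected number of visits of $x$ from $s$ is $G(s,x)$, where $G=(I-P)^{-1}$. A *visit bound* is a number $g$ such that
$$G(x,x)\le g\qquad\text{for all }x .$$
It follows that $G(s,x)\le g$ for all $s$ and $x$.

The horizon $H=\max_s\sum_xG(s,x)$ is a visit bound, but often a poor one. Acyclic tasks have $g=1$. A random walk on a square grid with absorbing boundary has $g=O(\log N)$, while $H$ is of order $N$. On a cubic grid it has $g=O(1)$.

**Definition 1** *A table holds a row of $n$ samples for each state, ordered from oldest to newest. Its model is the task $\hat p$ in which $\hat p_x$ is the empirical distribution of row $x$. We write $\hat V=V_{\hat p}$. The $n$-last-visit model ($n$-LVM) uses the last $n$ samples of each state at the end of an episode. The $n$-first-visit model ($n$-FVM) uses the first $n$.*

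Thus $\hat V$ solves the generalized best-match equations of van Seijen et al. (2011), with equal sample weights and zero weight on the model-free values.

The first-visit table has independent entries, and we denote its law by $\mathsf F$. Drawing $n$ samples per state from a simulator gives the same law.

A *tree* $T$ is a choice of one sample $T_x$ per state such that following these samples leads from every state to $\bot$. Let $y_s(T)$ be the reward at the end of the path from $s$, and let $D(p)=\det(I-P)$. We use two classical identities (see Pitman and Tang, 2018).

**Lemma 2** *For every task $p$, terminating or not,*
$$D(p)=\sum_T\prod_xp_x(T_x),\qquad D(p)V_p(s)=\sum_Ty_s(T)\prod_xp_x(T_x).$$

**Proof** Let $A_s(p)$ be the determinant of $I-P$ with column $s$ replaced by $R$. We first show that the two sums equal $D$ and $A_s$. All four expressions are linear in each $p_x$, so it suffices to consider deterministic tasks. For a tree, $P$ is nilpotent, so $D=1$ and $A_s=y_s$ by Cramer's rule. Any other deterministic task has a cycle. The rows of $[\,I-P\mid R\,]$ on that cycle sum to zero, so both determinants vanish.

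Finally, $A_s=DV_p(s)$. This is Cramer's rule if $D\neq0$. If $D=0$, every term of both sums vanishes. ■

## 3. The Distribution of the Last-Visit Model

In this section we determine the law of the last-visit table and show that its values are unbiased. We begin with an example.

### 3.1 A Task with Two States

State $a$ terminates with reward 1 with probability $u$, and otherwise moves to $b$. State $b$ terminates with reward 0 with probability $v$, and otherwise moves to $a$. Then
$$V(a)=f(u,v):=\frac{u}{u+v-uv}. \tag{1}$$

Take $u=1/3$ and $v=1/2$, so that $V(a)=1/2$. In the 1-FVM, the path from $a$ ends with reward 1, ends with reward 0, or cycles forever, each with probability $1/3$. The 1-LVM cannot cycle, because the agent did leave. As we show below, the other two cases keep their relative probabilities, which gives the correct mean.

For large $n$ the FVM is rarely trapped, but it is still biased. The expansion in Appendix C gives a mean of $1/2-1/(16n)+O(n^{-3/2})$. Biases of order $1/n$ are well known (Mannor et al., 2007). Section 5 shows how far they can add up.

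### 3.2 Replay and the Steady State

Call a table *rooted* if its last column is a tree. Our main tool is a way to read episodes out of such a table. It is used only in the analysis.

**Definition 3** *A replay from $s$ starts at $s$ and repeats the following step until it reaches $\bot$: take the oldest sample of the current state, move it to the newest position in its row, and follow it.*

This is the rotor-router walk of Priezzhev et al. (1996). The next lemma is a known property of that walk (Holroyd et al., 2008), which we reprove in Appendix A.

**Lemma 4** *On rooted tables, replay from $s$ terminates and permutes the rooted tables that have a given model. Its reward is $y_s(T')$, where $T'$ is the last column of the resulting table.*

Let $\mathsf L$ be the law $\mathsf F$ conditioned on the table being rooted. Tables with the same model have the same $\mathsf F$-probability, so replay preserves $\mathsf L$. This leads to the following theorem, also proven in Appendix A.

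**Theorem 5** *After any fixed number of episodes, the total variation distance between the law of the last-visit table and $\mathsf L$ is at most the probability that some state has had fewer than $n$ visits.*

In steady state, the $n$-LVM therefore consists of one random tree and $n-1$ columns of independent samples. Deleting the newest sample of each state leaves a model distributed as the $(n-1)$-FVM.

### 3.3 Unbiased Values

**Lemma 6** *Let $T$ be the last column of the table.*

1. *The law of $\hat p$ under $\mathsf L$ has density $D(\hat p)/D(p)$ with respect to its law under $\mathsf F$. Moreover, $E_{\mathsf L}[y_s(T)\mid\hat p]=\hat V(s)$.*
2. *Let $\mathcal G\subseteq\sigma(\hat p)$ be such that, under $\mathsf F$, the $\hat p_x$ are independent given $\mathcal G$. Put $\tilde p=E_{\mathsf F}[\hat p\mid\mathcal G]$. Then the density on $\mathcal G$ is $D(\tilde p)/D(p)$, and $E_{\mathsf L}[\hat V\mid\mathcal G]=V_{\tilde p}$.*

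**Proof** Under $\mathsf F$ and given $\hat p$, the entries of the last column are independent draws from the $\hat p_x$. Part 1 follows from Lemma 2 and Bayes' rule.

By Lemma 2, both $D(\hat p)$ and $D(\hat p)\hat V$ are linear in each $\hat p_x$. Their $\mathsf F$-expectations given $\mathcal G$ are therefore $D(\tilde p)$ and $D(\tilde p)V_{\tilde p}$. This gives part 2. ■

Van Seijen et al. (2011) prove that best-match evaluation can be made independent of its initial values. The next theorem concerns bias in the statistical sense.

**Theorem 7** *For every $n\ge1$, $E_{\mathsf L}\hat V=V$. If all episodes start in $s_0$, then also $E\hat V(s_0)=V(s_0)$ after any fixed positive number of episodes, where a state with fewer than $n$ visits uses the samples it has.*

The first statement is Lemma 6 with trivial $\mathcal G$. We prove the second in Appendix B.

The generalized best-match equations also allow recent samples to receive more weight. Van Seijen et al. argue informally for equal weights. The following theorem, also proven in Appendix B, gives a precise reason.

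**Theorem 8** *Let the model give weight $w_k$ to column $k$, where $\sum_kw_k=1$ and $0\le w_k\le w_n$. Its values are unbiased under $\mathsf L$ on every task if and only if all nonzero weights are equal.*

## 4. The Accuracy of the Last-Visit Model

We now show that the $n$-LVM is about as accurate as $n/g$ Monte Carlo episodes from every state.

### 4.1 Episodic Tasks

Replays behave like real episodes until they reach the last sample of some row.

**Lemma 9** *Draw a table from $\mathsf L$. Independently, draw $K$ i.i.d. start states, possibly terminal, and replay from them in turn. Suppose that $K$ real episodes with this start distribution visit each state at most $n/16$ times in expectation. Then the replays can be coupled with $K$ independent real episodes so that the two coincide with probability at least $1-Ne^{-n/(4g)}$.*

**Proof** Extend the first $n-1$ entries of each row to an infinite list of independent samples. Reading these lists in order generates independent real episodes. They equal the replays unless some state is visited $n$ or more times.

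In one real episode, the number $Z$ of visits of $x$ is geometric with mean $G(x,x)$ conditional on being positive. For $z=1+1/(2g)$,
$$Ez^Z=1+\frac{(z-1)\,EZ}{1-(G(x,x)-1)(z-1)}\le e^{EZ/g}.$$
Since $\log z\ge0.4/g$, Markov's inequality bounds the probability of at least $n$ visits in total by $e^{n/(16g)-0.4n/g}\le e^{-n/(4g)}$. Now sum over $x$. ■

**Theorem 10** *For all $n\ge1$ and $0<\varepsilon\le1$,*
$$\mathsf L\big(\|\hat V-V\|\ge\varepsilon\big)\le3N^2\exp\Big(-\frac{\varepsilon^2n}{16g}\Big).$$

**Proof** The bound is trivial if $n<16g$. Otherwise let $K=\lfloor n/(16g)\rfloor\ge n/(32g)$. Perform $K$ successive replays from $s$ and let $\bar Y$ be their mean reward. Each replay preserves $\mathsf L$ and $\hat p$, so Lemmas 4 and 6 give
$$\hat V(s)=E_{\mathsf L}[\bar Y\mid\hat p].$$
For $|\lambda|\le4K$, Jensen's inequality, Lemma 9 and Hoeffding's lemma yield
$$E_{\mathsf L}e^{\lambda(\hat V(s)-V(s))}\le E_{\mathsf L}e^{\lambda(\bar Y-V(s))}\le e^{\lambda^2/(8K)}+e^{4K}Ne^{-n/(4g)}\le(N+1)e^{\lambda^2/(8K)}. \tag{2}$$
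Taking $\lambda=\pm4K\varepsilon$ bounds each tail by $(N+1)e^{-2K\varepsilon^2}$. Sum over both tails and all states, and use $2N(N+1)\le3N^2$. ■

Bounding an estimator by writing it as an average of simpler ones goes back to Hoeffding (1963). Kalyanakrishnan et al. (2025) apply this idea to models built from independent samples. In stationary tasks they must pay for trajectories that reuse a sample, and their bounds depend on the horizon. Here the tree makes the averaging identity exact.

### 4.2 Discounted Tasks

Now allow a reward in $[0,1]$ at every step and let $\gamma<1$. The task need not terminate. After each step, the agent stores the sample as usual and, with probability $1-\gamma$, starts a new episode. It plans in the ordinary way, estimating $V_\gamma=(I-\gamma P)^{-1}R$ by $\hat V_\gamma=(I-\gamma\hat P)^{-1}\hat R$.

**Theorem 11** *Let $g=\max_x(I-\gamma P)^{-1}(x,x)$. In steady state, the $n$-LVM satisfies $E\hat V_\gamma=V_\gamma$ and, for $0<\varepsilon\le1$,*
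$$\Pr\Big(\|\hat V_\gamma-V_\gamma\|\ge\frac{\varepsilon}{1-\gamma}\Big)\le3N^2\exp\Big(-\frac{\varepsilon^2n}{16g}\Big).$$

**Proof** Mark each sample independently with probability $1-\gamma$, and let the marks trigger the restarts. Define an undiscounted task in which a marked sample $(r,x')$ terminates with reward $r$, while an unmarked one moves to $x'$ with reward 0. This task has transition matrix $\gamma P$, visit bound $g$ and values $(1-\gamma)V_\gamma$.

Let $\hat U$ be the values of its $n$-LVM, and let $\mathcal G$ be generated by the model with the marks erased. Lemma 6 gives $E_{\mathsf L}[\hat U\mid\mathcal G]=(1-\gamma)\hat V_\gamma$. Unbiasedness follows from Theorem 7. By Jensen's inequality, (2) carries over from $\hat U$ to $(1-\gamma)\hat V_\gamma$, and the tail bound follows as before. ■

Thus $n=O(g\log(N/\delta)/\varepsilon^2)$ suffices with probability $1-\delta$. Since $g\le1/(1-\gamma)$, this matches the usual bound in the worst case and improves on it by the factor $1/((1-\gamma)g)$ otherwise.

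## 5. The Accuracy of the First-Visit Model

The laws $\mathsf F$ and $\mathsf L$ differ in only one sample per state. Nevertheless, Theorem 10 fails for $\mathsf F$.

**Theorem 12** *There are absolute constants $c,C>0$ with the following property. For all $N\ge260$ and $g\ge2$, there is a task with at most $N$ states, visit bound $g$, and a state $o$ with $V(o)=1/2$, such that for every $n\ge Cg\log N$,*
$$E_{\mathsf F}\big[\hat V(o)\mid\mathcal E\big]\ge\frac1{1+\exp(-cg\sqrt N/n)}$$
*for an event $\mathcal E$ of probability at least $1-1/N$.*

The task is a long random walk whose steps are decided by copies of the example in Section 3.1. We give the proof in Appendix C.

For $g=2$ and $\log N\ll n\ll\sqrt N$, the FVM thus becomes certain of winning a fair game: $\hat V(o)\to1$ in probability. By Theorem 10, the error of the LVM of the same size tends to zero at all states.

The next theorem shows that no task is substantially worse. Its proof, in Appendix D, transfers Theorem 10 to independent samples by a change of measure.

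**Theorem 13** *For all $n\ge1$ and $0<\varepsilon\le1$,*
$$\mathsf F\big(\|\hat V-V\|\ge\varepsilon\big)\le3N^2\exp\Big(\frac{4gN}n-\frac{\varepsilon^2n}{512g}\Big).$$

Together these results determine both error rates, as we verify in Appendix E.

**Theorem 14** *Let $N\ge2$, $g\ge2$ and $n\ge1$. Taking suprema over tasks with at most $N$ states and visit bound $g$, we have, up to absolute constant factors,*
$$\sup E_{\mathsf L}\|\hat V-V\|\asymp\min\Big\{1,\sqrt{\frac{g\log N}n}\Big\},$$
$$\sup E_{\mathsf F}\|\hat V-V\|\asymp\min\Big\{1,\sqrt{\frac{g\log N}n}+\frac{g\sqrt N}n\Big\}.$$

## 6. Discussion

For a small target error $\varepsilon$, the LVM needs $\Theta(g\log N/\varepsilon^2)$ samples per state. The FVM needs $\Theta(g\log N/\varepsilon^2+g\sqrt N/\varepsilon)$. A first-order asymptotic analysis cannot detect this difference. On a fixed task, changing one column perturbs the model by $O(1/n)$, so $\sqrt n(\hat V-V)$ has the same limit under both laws.

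The separation concerns planning, and it is not a lower bound for every use of independent samples. Reading Monte Carlo episodes from a first-visit table attains the better worst-case rate, by the proof of Lemma 9. The LVM attains that rate by simply solving the Bellman equations, and so keeps the asymptotic variance of a model-based method.

An agent with a simulator can obtain the same benefit. Wilson's (1996) algorithm draws a tree with probability proportional to $\prod_xp_x(T_x)$, using $\sum_xG(x,x)\le gN$ calls on average. Adding $n-1$ independent columns gives a table with law $\mathsf L$.

Grünewälder and Obermayer (2011) identify two obstacles to unbiased solutions of the Bellman equations: conditioning on a state having been visited, and estimating the model without regard to $\gamma$. Theorem 11 is consistent with their findings. The steady state removes the first obstacle and the restarts remove the second.

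## 7. Future Work

Three questions remain open. First, the factor $\log N$ is necessary in the maximum norm, but we do not know whether the LVM has variance $O(g/n)$ at each single state. Second, Theorem 11 uses restarts, and we have no such bound for discounted values computed from uninterrupted trajectories. Third, our results assume a fixed policy and no model-free term. Van Seijen et al. (2011) report a control experiment in which the LVM beats an equally large model built from first successors. Our theorems do not cover that setting, and it would be interesting to learn whether the tree contributes to the gap.

## 8. Conclusion

Which samples a sparse model keeps can matter even when the environment never changes. The last visits contain a random spanning tree that makes planning unbiased. The required model size is then governed by the number of returns to a state rather than by the horizon. Without that one sample per state, it can grow from $\log N$ to $\sqrt N$.

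## Appendix A. Proofs of Lemma 4 and Theorem 5

**Proof of Lemma 4** Suppose a replay never ends. Each state that it visits infinitely often uses all of its samples infinitely often. These states therefore form a nonempty subset of $\mathcal S$ that is closed under the original last column, which is impossible for a tree.

We claim that the following holds whenever the replay is at a state $x\in\mathcal S$:

> $(*)$ With the entry of $x$ deleted, the last column has no cycle and leads from $s$ to $x$.

This holds at the start. Suppose it holds at $x$, and let $U$ be the set of states that lead to $x$, including $x$ and $s$. A step from $x$ to $z$ changes the last column only at $x$. There are two cases.

- If $z\in U$, the new column has exactly one cycle, and $x$ precedes $z$ on it.
- If $z\notin U$, the new column is a tree, $z\ne s$, and $x$ precedes $z$ on the path from $s$.

In both cases $(*)$ holds at $z$ if $z\neq\bot$. If $z=\bot$, the table is rooted and the path from $s$ ends with the sample just used. This proves the claim about the reward.

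In both cases, the new table and $z$ determine $x$, and hence the previous table. Moreover, no step produces a rooted table with current state $s$. We can thus recover the input by undoing steps from the output until such a configuration appears. Replay is therefore injective on the finite set of rooted tables with a given model. ■

**Proof of Theorem 5** We first show that a real episode from $s$ preserves $\mathsf L$. Draw a table of width $n+w$ from the corresponding law $\mathsf L$. Its last $n$ columns have law $\mathsf L$, and its first $w$ columns are independent samples, independent of the rest.

Replay from $s$. Unless some state is visited more than $w$ times, this updates the last $n$ columns exactly as a real episode does. By Lemma 4, these columns again have law $\mathsf L$ afterwards. Letting $w\to\infty$ proves invariance.

Now feed the agent's episodes to a second table initialized from $\mathsf L$. That table always has law $\mathsf L$. It equals the agent's table once every state has had $n$ visits. ■

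## Appendix B. Proofs of Theorems 7 and 8

**Proof of the second statement of Theorem 7** We use the following fact (van Aardenne-Ehrenfest and de Bruijn, 1951). In a connected directed multigraph where each vertex has equal in- and out-degree, order the outgoing edges of every vertex. Walk from a root, always leaving by the first unused edge. The walk uses all edges if and only if the last edges of the other vertices form a tree directed to the root.

View the observed samples as edges and add one edge from $\bot$ to $s_0$ per episode. Condition on the ordered lists of discarded samples and on the multisets of stored samples. By the fact above, an ordering of the stored samples comes from a history exactly when its last entries form a tree $T$ on the visited states. All these histories are equally likely. Hence $T$ has conditional probability proportional to $\prod_x\hat p_x(T_x)$.

The reward of the final episode is $y_{s_0}(T)$. Its conditional mean is $\hat V(s_0)$ by Lemma 2, and its unconditional mean is $V(s_0)$. ■

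**Proof of Theorem 8** Deleting columns other than the last from a table with law $\mathsf L$ leaves a narrower table with law $\mathsf L$. Sufficiency therefore follows from Theorem 7.

For necessity, use the task of Section 3.1. Let $I$ and $J$ be the positions of the terminating samples in rows $a$ and $b$, and put $w_I=\sum_{k\in I}w_k$. The table is rooted exactly when $n\in I\cup J$. With $x=u/(1-u)$ and $y=v/(1-v)$, unbiasedness at $a$ reads
$$\sum_{I,J:\;n\in I\cup J}x^{|I|}y^{|J|}f(w_I,w_J)=x(1+x)^{n-1}(1+y)^n .$$
Comparing coefficients of $xy$ gives
$$f(w_n,w_n)+\sum_{k<n}\big[f(w_k,w_n)+f(w_n,w_k)\big]=n .$$
By (1) and $\sum_kw_k=1$, this is equivalent to
$$\sum_{k<n}\frac{w_kw_n}{w_n+w_k(1-w_n)}=\sum_{k<n}\frac{w_k}{2-w_n}.$$
Since $w_k\le w_n$, each term on the left is at least the corresponding term on the right. Equality requires $w_k\in\{0,w_n\}$. ■

## Appendix C. Proof of Theorem 12

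### C.1 The Task

Put $L=\lfloor\sqrt{N/260}\rfloor$, $\ell=g/2$ and $m=n/\ell$. Choosing $C$ large makes $m/\log N$ as large as we need.

The task has *sites* $(j,t)$ with $1\le j\le2L-1$ and $t\in\mathbb Z/2L\mathbb Z$. Each site consists of an entry state and 32 pairs $(a_i,b_i)$, so there are at most $260L^2\le N$ states.

The entry state moves to a uniformly random $a_i$. Each $a_i$ and $b_i$ stays in place with probability $1-1/\ell$. Conditional on moving:

- $a_i$ exits *left* with probability $1/3$, and otherwise moves to $b_i$;
- $b_i$ exits *right* with probability $1/2$, and otherwise moves to $a_i$.

Left and right exits lead to the entries of $(j-1,t+1)$ and $(j+1,t+1)$. Reaching $j=0$ terminates with reward 0, and reaching $j=2L$ terminates with reward 1. By (1), $j$ performs a simple random walk. The entry $o$ of $(L,0)$ therefore has value $1/2$.

Let $\pi_k$ be the probability that this absorbed walk, started at $j$, is at $j$ after $k$ steps. Its transition matrix is symmetric, so $\pi_{2k}$ is nonincreasing. Also $\sum_{k\ge0}\pi_{2k}=j(2L-j)/L\le L$. The expected number of entries into a site is thus at most
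$$1+\sum_{k\ge1}\pi_{2Lk}\le1+\frac1L\sum_{k\ge1}\pi_{2k}\le2 .$$
One passage through a pair visits each of its states at most $3\ell/2$ times on average. Hence $G(x,x)\le(3\ell/2)(1+2/32)\le g$ for these states, and $g$ is a visit bound.

### C.2 The Drift at One Site

For one pair, let $m_a$ and $m_b$ count the stored samples that move. Let $\hat u$ and $\hat v$ be the fractions of these that exit. Call the pair *good* if $m_a,m_b\in[0.99m,1.01m]$, $|\hat u-1/3|\le0.01$ and $|\hat v-1/2|\le0.01$.

By Chernoff bounds, a pair fails to be good with probability $e^{-\Omega(m)}\le N^{-2}$. Let $\mathcal E$ be the event that all pairs are good. All expectations below are conditional on $\mathcal E$, under which the pairs and the entry rows remain independent.

In the model, the pair exits right from $a_i$ with probability $1/2+\zeta_i$, where $\zeta_i=1/2-f(\hat u,\hat v)$. On a good pair, $|\zeta_i|\le0.02$. At $(1/3,1/2)$,
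$$f_u=\tfrac98,\qquad f_v=-\tfrac12,\qquad f_{uu}=-\tfrac{27}{16},\qquad f_{vv}=1 .$$
Given only $m_a$ and $m_b$, the fractions $\hat u$ and $\hat v$ are independent and unbiased, with variances $2/(9m_a)$ and $1/(4m_b)$. Conditioning on goodness changes their moments by $e^{-\Omega(m)}$. Taylor's theorem therefore gives, for large $m$,
$$E[\zeta_i\mid m_a,m_b]=\frac3{16m_a}-\frac1{8m_b}+O(m^{-3/2})\ge\frac1{20m},$$
$$E[\zeta_i^2\mid m_a,m_b]=\frac9{32m_a}+\frac1{16m_b}+O(m^{-3/2})\le\frac2{5m}.$$

The whole site exits right with probability $1/2+\eta$. Here $\eta=\sum_i\rho_i\zeta_i$, where the $\rho_i$ are the frequencies in the entry row. Since $E\sum_i\rho_i^2\le1/32+1/n$, $n\ge m$ and $E\zeta_i=O(1/m)$,
$$|\eta|\le0.02,\qquad E\eta\ge\frac1{20m},\qquad E\eta^2\le\frac1{80m}+O(m^{-2})\le\frac1{75m}. \tag{3}$$

### C.3 Accumulation of the Drift

We use the averaging method of Kalikow (1981). Let $\Gamma_z$ be the expected number of entries into site $z$ in the model, starting from $o$. Let $h$ be the probability of reaching $z$. Let $e_+$ and $e_-$ be the probabilities of never returning after a right and a left exit. None of $h,e_+,e_-$ depends on $\eta_z$, and
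$$\Gamma_z=\frac h{(\frac12+\eta_z)e_++(\frac12-\eta_z)e_-}=\frac{\Gamma^\circ}{1+\theta\eta_z},$$
where $\Gamma^\circ\ge0$ and $\theta\in[-2,2]$ are independent of $\eta_z$. By (3), for each fixed $\theta$,
$$E\frac{\eta}{1+\theta\eta}=E\eta-\theta E\frac{\eta^2}{1+\theta\eta}\ge\frac1{20m}-\frac2{0.96\cdot75m}\ge\frac1{50m}.$$
Since $\Gamma_z\le\Gamma^\circ/0.96$, it follows that $E[\Gamma_z\eta_z]\ge\beta E\Gamma_z$ with $\beta=1/(60m)$.

Let $j_z$ be the first coordinate of $z$. The expected change of $e^{-\beta j}$ over an episode in the model is
$$\sum_ze^{-\beta j_z}E\big[\Gamma_z(\cosh\beta-1-2\eta_z\sinh\beta)\big].$$
This is at most zero, because $\cosh\beta-1\le\beta\sinh\beta$. Writing $\bar v=E\hat V(o)$, we obtain $\bar ve^{-2\beta L}+1-\bar v\le e^{-\beta L}$, that is, $\bar v\ge1/(1+e^{-\beta L})$. Finally, $\beta L=gL/(120n)\ge cg\sqrt N/n$. ■

## Appendix D. Proof of Theorem 13

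### D.1 Preliminaries

The bound is trivial for $n<16g$, so assume $n\ge16g$. Number the states $1,\dots,N$, and let $\mathcal G_k$ be generated by $\hat p_1,\dots,\hat p_k$. Let $p^{(k)}$ use $\hat p_x$ for $x\le k$ and $p_x$ for $x>k$. By Lemma 6, the density of $\mathsf L$ with respect to $\mathsf F$ on $\mathcal G_k$ is
$$\Lambda_k=D(p^{(k)})/D(p).$$

Let $h_k(y)$ be the probability under $p^{(k-1)}$ of reaching $\bot$ from $y$ without visiting $k$, with $h_k(k)=0$ and $h_k(\bot)=1$. Let $q_k$ and $\hat q_k$ be the means of $h_k(x')$ under $p_k$ and $\hat p_k$. Let $D_k^-$ be the determinant of $I-P^{(k-1)}$ with row and column $k$ removed. Taking a Schur complement gives
$$D(p^{(k-1)})=D_k^-q_k,\qquad D(p^{(k)})=D_k^-\hat q_k. \tag{4}$$
This also holds if $D_k^-=0$, since there is then a closed class that avoids $k$.

### D.2 Escape Probabilities

**Lemma 15** *For every $k$, $\mathsf L(q_k<1/(4g))\le2Ne^{-n/(256g)}$.*

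**Proof** Let $q=1/G(k,k)\ge1/g$ be the true probability of never returning to $k$. Define a task $p^-$ on $\mathcal S\setminus\{k\}$ in which entering $k$ terminates with reward 0 and entering $\bot$ gives reward 1. It has visit bound $g$, and $D(p)=D(p^-)q$. Its steady-state law $\mathsf L^-$ has density $D_k^-/D(p^-)$ on $\mathcal G_{k-1}$. By (4), $\mathsf L$ has density $q_k/q$ with respect to $\mathsf L^-$ on $\mathcal G_{k-1}$. Hence
$$\mathsf L(q_k<q/4)\le\mathsf L^-(q_k<q/4).$$

Under $\mathsf L^-$, perform $K=\lfloor n/(16gq)\rfloor$ replays from independent successors of $k$ drawn from $p_k$. A start at $k$ or $\bot$ counts as an empty episode with reward 0 or 1, respectively. By Lemmas 4 and 6, the mean reward $\bar Y$ satisfies $E[\bar Y\mid\mathcal G_{k-1}]=q_k$.

A real episode of this kind has a Bernoulli($q$) reward. It visits $x$ on average $qG(k,x)\le qg$ times, so Lemma 9 applies. With a Chernoff bound and $Kq\ge n/(32g)$, we get
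$$\Pr(\bar Y<q/2)\le e^{-Kq/8}+(N-1)e^{-n/(4g)}\le Ne^{-n/(256g)}.$$
If $q_k<q/4$, Markov's inequality gives $\Pr(\bar Y<q/2\mid\mathcal G_{k-1})\ge1/2$. Thus $\mathsf L^-(q_k<q/4)\le2Ne^{-n/(256g)}$. ■

### D.3 Change of Measure

Let $\mathcal E_k$ be the event that $q_j\ge1/(4g)$ and $\hat q_j\ge q_j/2$ for all $j\le k$. On this event, (4) gives $\Lambda_k=\prod_{j\le k}\hat q_j/q_j>0$.

Under $\mathsf F$ and given $\mathcal G_{k-1}$, the variable $\hat q_k$ averages $n$ independent variables in $[0,1]$ with mean $q_k$. Suppose $q_k\ge1/(4g)$. Then $\xi=\hat q_k/q_k-1$ has mean zero and variance at most $4g/n$. By a Chernoff bound, $\xi<-1/2$ with probability at most $e^{-n/(32g)}$.

The polynomial $1-\xi+2\xi^2$ is positive, and it is at least $1/(1+\xi)$ for $\xi\ge-1/2$. Induction on $k$ therefore gives
$$E_{\mathsf F}\big[\Lambda_k^{-1};\,\mathcal E_k\big]\le(1+8g/n)^k\le e^{8gN/n}.$$
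By the Cauchy–Schwarz inequality, every $B\in\mathcal G_k$ satisfies
$$\mathsf F(B\cap\mathcal E_k)\le e^{4gN/n}\,\mathsf L(B)^{1/2}. \tag{5}$$

To bound the probability that $\mathcal E_N$ fails, consider the first index $k$ at which it does. Applying (5) at index $k-1$ to the event of Lemma 15 gives
$$\mathsf F(\mathcal E_N^c)\le N\sqrt{2N}\,e^{4gN/n-n/(512g)}+Ne^{-n/(32g)}.$$
By (5) and Theorem 10,
$$\mathsf F\big(\|\hat V-V\|\ge\varepsilon,\ \mathcal E_N\big)\le\sqrt3\,Ne^{4gN/n-\varepsilon^2n/(32g)}.$$
Adding these bounds proves the theorem, since $N\sqrt{2N}+N+\sqrt3N\le3N^2$. ■

## Appendix E. Proof of Theorem 14

Suppose $Z\in[0,1]$ satisfies $\Pr(Z\ge\varepsilon)\le e^{a-b\varepsilon^2}$ for $0<\varepsilon\le1$, where $a\ge0$ and $b>0$. Integration gives $EZ^2\le(a+1)/b$. Theorems 10 and 13 thus yield both upper bounds.

For the common lower bound, take $N$ isolated states. Each stays in place with probability $1-1/g$, and otherwise terminates with a fair coin as its reward. Under both laws the rows are independent. The number of terminating samples in a row is $\mathrm{Bin}(n,1/g)$ under $\mathsf F$ and $1+\mathrm{Bin}(n-1,1/g)$ under $\mathsf L$. In both cases it is at most $\kappa=2(1+n/g)$ with probability at least $1/2$. The estimate is the mean of these coins, or 0 if there are none.

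The standard binomial lower tail bound provides an absolute constant $C_0\ge1$ with the following property. For $k\ge1$ and $0\le t\le1/4$, the mean of $k$ fair coins deviates from $1/2$ by at least $t$ with probability at least $C_0^{-1}e^{-C_0kt^2}$. Take
$$t=\min\Big\{\frac14,\sqrt{\frac{\log N}{C_0\kappa}}\Big\}.$$
Each state then errs by at least $t$ with probability at least $1/(2C_0N)$. Hence some state does so with probability bounded away from zero. This gives a lower bound of order $\min\{1,\sqrt{g\log N/n}\}$ under both laws.

It remains to obtain a lower bound of order $\min\{1,g\sqrt N/n\}$ under $\mathsf F$. If $N<260$ or $n<Cg\log N$, the bound just proven implies it. Otherwise, Theorem 12 gives
$$E_{\mathsf F}\|\hat V-V\|\ge\frac14\tanh\Big(\frac{cg\sqrt N}{2n}\Big),$$
which is of the required order. ■
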